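# A Midpoint Proof of the Bayesian Expansion Used to Choose Neighbors in Regular Random Field Models of Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian choice of neighbors in a Gaussian autoregressive random field rests on an expansion of the integrated spectral likelihood due to Kashyap, Chellappa, and Ahuja. We give a short, complete proof of this expansion, with an almost surely bounded remainder and with one misprinted coefficient corrected. We assume that the parameters having the true spectrum are interior points, with nonsingular Fisher information and a positive continuous prior density near them. They need not be unique. The proof replaces the Taylor expansion of the likelihood by an exact identity relating its values at two points and at their midpoint. The same identity shows that nonsingularity cannot be dropped: the expansion fails in the four-neighbor model when the true coefficients are isotropic.

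## 1. INTRODUCTION

Random field models are used to code, restore, and classify images. In an autoregressive model, the gray level at a pixel is a weighted sum of neighboring gray levels plus noise, and the neighbors have to be selected from the data. Kashyap, Chellappa, and Ahuja [1] select them by integrating the spectral likelihood of each candidate against a prior density. Their main result [1, Theorem 2] expresses the logarithm of this integral as the maximized log likelihood, less a penalty for the number of neighbors, plus a bounded term.

Three approaches to such an expansion are available:

(1) A formal Taylor expansion about the maximum,

(2) The theory of exponential families,

(3) A general theorem on Laplace's method.

The first is taken in [1]. It bounds neither the discarded terms nor the contribution of parameters far from the maximum. The second is due to Schwarz [2] and was extended to curved families by Haughton [3]. Both treat independent, identically distributed observations.

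The third gives the simplest complete proof that we know, through Theorem 5 of Miller [4]. One first checks that distant parameters have small likelihood and that the third derivatives are uniformly bounded. The proof of that theorem then establishes convergence of the first and second derivatives, locates a stationary point, expands about it with a cubic remainder, and passes to the limit in a rescaled integral. It requires a single limiting maximum. For a symmetric neighborhood there are generally at least two, since a model and its mirror image have the same spectrum.

We keep the check on distant parameters and replace the remaining steps by one identity. In suitable coordinates the likelihood $L$ is a product of moduli of linear functions times a Gaussian function. The ratio

$$\frac{L(\psi+h)L(\psi-h)}{L(\psi)^2}$$

is therefore given exactly by $(a+b)(a-b)=a^2-b^2$ and the parallelogram law. Placing a maximum at an endpoint bounds the integral from above, and placing it at the midpoint bounds the integral from below. No gradient, Hessian, or third derivative has to be controlled, and several maxima are handled together.

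The statement in [1] needs two repairs. Its term $-2m\ln N$ must read $-m\ln N$. Also, the regularity that its proof uses tacitly must be assumed: interior maxima, a positive prior density there, and nonsingular information. We show that the printed coefficient is false and that the last assumption cannot be omitted.

Section 2 states the theorem, and Section 3 applies it to the choice of neighbors. Section 4 describes the remainder. Section 5 checks the assumptions for the two examples of [1], and Section 6 discusses the origins of the method. The proof of the main theorem is Appendix I, together with the elementary lemma of Appendix II. The supplementary results are proved in Appendix III.

## 2. EXPRESSION FOR THE INTEGRATED LIKELIHOOD OF A RANDOM FIELD MODEL

Let $q_1,\dots,q_m$ be distinct nonzero points of $\mathbb Z^2$, and let $q_0=0$. The model with parameter $\theta=(\phi,\rho)$ is the zero mean homogeneous Gaussian field satisfying

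$$y(s)+\sum_{k=1}^m\phi_k\,y(s+q_k)=\sqrt\rho\,u(s),\qquad s\in\mathbb Z^2,\tag{2.1}$$

where the $u(s)$ are independent standard normal variables. As in [1], the true parameter $\theta^*$ satisfies the homogeneity condition

$$\Big|\sum_{k=1}^m\phi_ke^{i\lambda\cdot q_k}\Big|<1\qquad\text{for all }\lambda\in[0,2\pi]^2.\tag{2.2}$$

The transfer function is $H(\lambda,\phi)=(1+\sum_k\phi_ke^{i\lambda\cdot q_k})^{-1}$, and the spectral density is $\rho|H|^2$. We write $S$ for the true spectral density, which is continuous and positive.

The field is observed on $\Omega_s=\{1,\dots,N\}^2$. Put $n=N^2$, $\Omega_\lambda=(2\pi/N)\Omega_s$, and

$$z(\lambda)=N^{-1}\sum_{s\in\Omega_s}e^{-i\lambda\cdot s}y(s).$$

The likelihood used in [1, Appendix I, Eq. (1)] is the spectral likelihood, which goes back to Whittle [5]:

$$\ln p(z\mid\phi,\rho)=-\frac n2\ln2\pi\rho-\frac12\sum_{\lambda\in\Omega_\lambda}\left[\ln|H(\lambda,\phi)|^2+\frac{|z(\lambda)|^2}{\rho|H(\lambda,\phi)|^2}\right].\tag{2.3}$$

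Let $\Theta$ be an open subset of $\mathbb R^m\times(0,\infty)$ containing $\theta^*$. It may be the whole space, or the region defined by (2.2). For a prior probability density $p(\theta)$ on $\Theta$, the quantity to be expanded is

$$p(z)=\int_\Theta p(z\mid\theta)\,p(\theta)\,d\theta .$$

Let $\bar\theta=(\bar\phi,\bar\rho)$ be any maximizer of (2.3) on $\Theta$. Maximizing in $\rho$ gives $\bar\rho=n^{-1}\sum|z|^2/|H(\lambda,\bar\phi)|^2$, so that

$$\ln p(z\mid\bar\theta)=-\frac n2\ln\bar\rho-\frac12\sum_{\lambda\in\Omega_\lambda}\ln|H(\lambda,\bar\phi)|^2-\frac n2(1+\ln2\pi).\tag{2.4}$$

### Linear Coordinates

Write $\langle f\rangle_N$ for the average of $f$ over $\Omega_\lambda$, and $\langle f\rangle$ for its average over $[0,2\pi]^2$. For $h=(h_0,\dots,h_m)\in\mathbb R^{m+1}$ define

$$A_h(\lambda)=\sum_{k=0}^mh_ke^{i\lambda\cdot q_k},\qquad V_N(h)=\langle|A_hz|^2\rangle_N,\qquad V(h)=\langle|A_h|^2S\rangle .$$

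Then $V_N$ and $V$ are quadratic forms. By Parseval's identity $\langle|A_h|^2\rangle=|h|^2$, so $V$ is positive definite.

We use the coordinates $\psi=\rho^{-1/2}(1,\phi_1,\dots,\phi_m)$. This smooth, smoothly invertible change of variables carries $\Theta$ to an open set $\Psi$, the true parameter to $\psi^*$, and the prior to a probability density $w$ on $\Psi$. The spectral density becomes $|A_\psi|^{-2}$, and the likelihood becomes

$$L(\psi)=(2\pi)^{-n/2}e^{nG_N(\psi)},\qquad G_N(\psi)=\langle\ln|A_\psi|\rangle_N-\tfrac12V_N(\psi).\tag{2.5}$$

Here $L(\psi)=0$ if $A_\psi$ vanishes at a point of $\Omega_\lambda$.

The parameters having the true spectrum form the set

$$F=\{\xi\in\overline\Psi:\ |A_\xi|^2=1/S\ \text{ everywhere}\},$$

where $\overline\Psi$ is the closure of $\Psi$. This set contains $\psi^*$. It is compact, since it is closed and $|\xi|^2=\langle1/S\rangle$ on it. The Fisher information per pixel at $\xi\in F$ is the quadratic form

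$$J_\xi(h)=2\big\langle(\operatorname{Re}(A_h/A_\xi))^2\big\rangle=V(h)+\operatorname{Re}\big\langle(A_h/A_\xi)^2\big\rangle.\tag{2.6}$$

The two expressions agree because $2(\operatorname{Re}t)^2=|t|^2+\operatorname{Re}(t^2)$. Our regularity assumptions are:

(A1) $F\subset\Psi$.

(A2) The prior density is continuous and positive in a neighborhood of $F$.

(A3) $J_\xi$ is positive definite for every $\xi\in F$.

**THEOREM 1.** *Let the observations obey* (2.1) *with a parameter $\theta^*\in\Theta$ satisfying* (2.2), *and assume* (A1)–(A3). *There is a nonrandom constant $K$ such that, with probability one, the following holds for all large $N$. The likelihood attains its maximum on $\Theta$, and for every maximizer,*

$$\begin{aligned}\ln p(z)={}&-\frac{N^2}2\ln\bar\rho-\frac12\sum_{\lambda\in\Omega_\lambda}\ln|H(\lambda,\bar\phi)|^2-m\ln N\\&+\ln p(\bar\phi,\bar\rho)-a(N)+b(m)+R_N,\end{aligned}\tag{2.7}$$

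*where $|R_N|\le K$ and*

$$a(N)=\tfrac12N^2(1+\ln2\pi)+\ln N,\qquad b(m)=\tfrac12(m+1)\ln2\pi .$$

*Comments.* (1) This is Theorem 2 of [1], with $R_N$ standing for its $O(1)+O(1/N)$ and with $-m\ln N$ in place of $-2m\ln N$. The latter is a misprint. Equation (8) in Appendix I of [1] has the factor $(2\pi/N^2)^{(m+1)/2}$, and $a(N)$ absorbs one $\ln N$. Similarly, the coefficient $-1/N$ in the formula [1, Eq. (2.6)] for the maximum likelihood estimate should read $+1/N^2$.

(2) Assumptions (A1)–(A3) make explicit what the argument in [1] uses when it sets the gradient to zero, takes the logarithm of the prior density, and divides by the Hessian determinant. We do not assume a unique maximum, a bounded parameter set, or a differentiable prior.

(3) Expression (2.3) is the exact density of the image under periodic boundary conditions. For a window cut from an infinite field it is an approximation. As in [1], the theorem concerns the integral of (2.3). The proof does not treat the Fourier transforms as independent, and it uses neither Theorem 1 nor Appendix II of [1].

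## 3. CONSEQUENCES FOR THE CHOICE OF NEIGHBORHOODS

A decision rule also evaluates classes of models that the image does not obey. The proof extends to these classes.

**THEOREM 2.** *Let $y$ be any zero mean homogeneous Gaussian field with a continuous positive spectral density $S$, and let $\Theta$ be any nonempty open subset of $\mathbb R^m\times(0,\infty)$. Redefine $F$ as the set of maximizers on $\overline\Psi$ of*

$$G(\psi)=\langle\ln|A_\psi|\rangle-\tfrac12V(\psi).$$

*Suppose that $A_\xi$ has no zeros for $\xi\in F$, and define $J_\xi$ by the last expression in* (2.6). *If* (A1)–(A3) *hold, so does the conclusion of Theorem* 1.

Now let $C_1,\dots,C_r$ be classes with positive prior probabilities $P(C_k)$ and with $m_k$ neighbors. Bayes' rule gives

$$\ln P(C_k\mid z)=\ln p(z\mid C_k)+\ln P(C_k)-\ln\sum_jP(C_j)\,p(z\mid C_j).$$

For a class that satisfies the assumptions of Theorem 1 or 2, we may substitute (2.7) for the first term on the right. This yields Theorem 3 of [1], with the same correction. For such classes, $-2\ln P(C_k\mid z)$ equals

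$$N^2\ln\bar\rho_k+2m_k\ln N+\sum_{\lambda\in\Omega_\lambda}\ln|H_k(\lambda,\bar\phi_k)|^2$$

up to a bounded term and a term common to all classes. This is the statistic of [1, Eq. (3.13)], so the simplified rule recommended there is unaffected by the misprint.

## 4. PROPERTIES OF THE REMAINDER

**THEOREM 3.** *Let the observations be as in Theorem* 1, *assume* (A1) *and* (A2), *and define $R_N$ by* (2.7).

(a) *If $J_\xi$ is singular for every $\xi\in F$, then $R_N\to+\infty$ with probability one.*

(b) *If $F=\{\psi^*\}$ and* (A3) *holds, then $R_N\to-\frac12\ln\det I$ with probability one. Here $I$ is the matrix of $J_{\psi^*}$ in the coordinates $(\phi,\rho)$.*

*Necessity.* Part (a) shows that (A3) cannot be deleted from Theorem 1. Section 5 gives an instance.

*Precision.* Part (b) shows that the midpoint method also recovers the constant of Laplace's method when the limiting maximum is unique. Neither part is needed for Theorem 1.

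## 5. SPECIAL CASES (ONE-SIDED AND FOUR-NEIGHBOR MODELS)

In this section $\Theta$ is the region defined by (2.2), and the prior density is positive and continuous on it. Every $\xi\in F$ then satisfies $|A_\xi-\xi_0|\le\xi_0$ and $\xi_0>0$.

**EXAMPLE 1.** One-sided models.

Suppose that both coordinates of every $q_k$ are nonpositive. For $\xi\in F$ write $A_\xi=\xi_0(1+\beta)$, so that $|\beta|\le1$ and $\beta\ne-1$. All positive powers of $\beta$ have average zero. Hence $\langle\ln|1+t\beta|\rangle=0$ for $0\le t<1$, and by continuity for $t=1$. It follows that $\ln\xi_0=\langle\ln|A_\xi|\rangle$, and therefore $\xi_0=\psi_0^*$.

For any $h$, the geometric series for $1/A_{\psi^*}$ shows that $v=A_h/A_{\psi^*}$ satisfies

$$\langle v\rangle=h_0/\psi^*_0,\qquad\langle v^2\rangle=(h_0/\psi^*_0)^2 .$$

Taking $h=\xi$ gives $|v|=1$ and $\langle v\rangle=1$, so $v=1$. Thus $F=\{\psi^*\}$. Moreover, $J_{\psi^*}(h)=V(h)+(h_0/\psi_0^*)^2$ is positive definite.

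Theorem 1 therefore holds for every such model. In particular, the coefficient $-2m$ printed in [1] is false for each of them when $m\ge1$.

**EXAMPLE 2.** The four-neighbor model.

Let $q_1,\dots,q_4$ be $(1,0),(0,1),(-1,0),(0,-1)$. Then $A_h=P_h+iT_h$, where

$$P_h=h_0+(h_1+h_3)\cos\lambda_1+(h_2+h_4)\cos\lambda_2,$$

$$T_h=(h_1-h_3)\sin\lambda_1+(h_2-h_4)\sin\lambda_2 .$$

At the four frequencies in $\{0,\pi\}^2$, the function $T_h$ vanishes, and the values of $P_h$ there determine $P_h$.

If $\xi\in F$, then $P_\xi=|A_\xi|=P_{\psi^*}>0$ at these frequencies. Hence $P_\xi=P_{\psi^*}$, and then $T_\xi=\pm T_{\psi^*}$. So $F$ consists of $\psi^*$ and its mirror image, and (A1) holds.

Next, $J_\xi(h)=0$ if and only if $P_hP_\xi+T_hT_\xi$ vanishes identically. Using the same four frequencies, we see that this means $P_h=0$ and $T_hT_\xi=0$. A nonzero solution $h$ exists exactly when $T_\xi=0$.

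Thus (2.7) has a bounded remainder if $(\phi^*_1,\phi^*_2)\ne(\phi^*_3,\phi^*_4)$. Otherwise $R_N\to+\infty$, by Theorem 3(a). The second case includes every isotropic true parameter.

## 6. DISCUSSION

The form of the expansion is due to Schwarz [2], and its application to these fields is due to [1]. Bounding an integrated likelihood from both sides is also an established idea; see Foygel and Drton [6] and Bhattacharya and Pati [7]. Failure of the usual penalty under singular information is the subject of Watanabe's theory [8].

The individual devices in our proof are classical. Dividing the coefficients by the noise standard deviation is Olsen's reparametrization [9]. Step 2 of Appendix I is a consistency argument in the manner of Wald [10]. Step 3 is the usual deduction of quadratic growth from strong midpoint convexity [11]. Step 4 pairs $h$ with $-h$, as in the standard lower bound for the Gaussian measure of a shifted symmetric set [12].

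Our contribution is to combine these devices with the exact identity (1) of Appendix I, which takes the place of the differential part of Laplace's method. The economy comes from the algebraic form (2.5). General theorems such as those of [4] cover many models for which no such identity is available. We have not determined the correct penalty in the singular case, and we do not address consistency of the decision rule.

## APPENDIX I

We prove Theorem 1.

By Appendix II, with probability one the coefficients of $V_N$ converge to those of $V$. Fix a realization for which they do. The rest of the proof is deterministic.

**Step 1. The midpoint identity.** Suppose that $A_\psi$ has no zeros, and put $v=A_h/A_\psi$. We have

$$A_{\psi+h}A_{\psi-h}=A_\psi^2(1-v^2),\qquad V_N(\psi+h)+V_N(\psi-h)=2V_N(\psi)+2V_N(h).$$

Hence (2.5) gives

$$D_N(\psi,h):=2G_N(\psi)-G_N(\psi+h)-G_N(\psi-h)=V_N(h)-\langle\ln|1-v^2|\rangle_N.\tag{1}$$

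Let $\xi\in F$. Since $A_\xi$ has no zeros, $|v|=O(|h|)$ uniformly in $\lambda$ and in $\psi$ near $\xi$. For small $h$, therefore,

$$-\ln|1-v^2|=\operatorname{Re}(v^2)+O(|h|^4).$$

As $N\to\infty$ and $\psi\to\xi$, the coefficients of the quadratic form $h\mapsto V_N(h)+\operatorname{Re}\langle v^2\rangle_N$ tend to those of $J_\xi$, by (2.6) and convergence of Riemann sums. Thus, given $\eta>0$, every sufficiently small closed ball $B$ centered at $\xi$ satisfies, for all large $N$,

$$|D_N(\psi,h)-J_\xi(h)|\le\eta|h|^2\qquad\text{whenever }\psi\pm h\in B.\tag{2}$$

How small the ball must be does not depend on the realization.

Choose such a ball at each $\xi\in F$, with $\eta$ below the least eigenvalue of $J_\xi$. By (A1) and (A2), we may take it inside $\Psi$, with $w$ continuous and positive on it. By compactness, there are finitely many of these balls, $B_1,\dots,B_\ell$, whose concentric open balls of half the radius cover $F$. Let $U$ be the union of the smaller balls, and let $\delta$ be the least of their radii.

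There are now nonrandom positive constants $w_1,w_2,c_1,c_2$ such that $w_1\le w\le w_2$ on each $B_j$ and, for all large $N$,

$$e^{-c_2n|h|^2}\le\frac{L(\psi+h)L(\psi-h)}{L(\psi)^2}\le e^{-c_1n|h|^2}\qquad\text{whenever }\psi\pm h\in B_j.\tag{3}$$

**Step 2. Distant parameters.** We claim that, for some $\gamma>0$ and all large $N$,

$$L(\psi)\le e^{-\gamma n}L(\psi^*)\qquad\text{for all }\psi\in\Psi\setminus U.\tag{4}$$

Otherwise there are points $\psi_N\in\Psi\setminus U$, along a subsequence, with

$$\liminf\,[G_N(\psi_N)-G_N(\psi^*)]\ge0 .$$

Put $x_\psi=|A_\psi/A_{\psi^*}|$. The inequality $\ln x\le x-1$ gives

$$G_N(\psi)-G_N(\psi^*)\le\langle x_\psi-1\rangle_N-\tfrac12V_N(\psi)+\tfrac12V_N(\psi^*).\tag{5}$$

The first term on the right grows at most linearly in $|\psi|$, while $V_N$ tends to a positive definite form. So the $\psi_N$ are bounded, and we may suppose that $\psi_N\to\psi\in\overline\Psi\setminus U$.

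Since $V(\psi)=\langle x_\psi^2\rangle$ and $V(\psi^*)=1$, the right side of (5) at $\psi_N$ tends to

$$-\tfrac12\langle(x_\psi-1)^2\rangle .$$

This limit must be nonnegative. Hence $x_\psi=1$ everywhere, and $\psi\in F\subset U$, a contradiction.

By (4) and compactness of the $B_j$, the function $L$ attains its maximum $\bar L$ on $\Psi$, and every maximizer $\bar\psi$ lies in $U$.

**Step 3. Upper bound: a maximum at an endpoint.** Let $\mu$ maximize $L$ on $B_j$; it may lie on the boundary. For $\psi\in B_j$, apply (3) with endpoints $\psi$ and $\mu$. The likelihood at their midpoint is at most $L(\mu)$, so

$$L(\psi)L(\mu)\le L(\mu)^2e^{-c_1n|\psi-\mu|^2/4}.$$

Therefore $L(\psi)\le\bar L\,e^{-c_1n|\psi-\mu|^2/4}$. Integrate over each ball, and use (4) and $\int w=1$ elsewhere:

$$p(z)\le\bar L\left[\ell w_2\,(4\pi/c_1)^{(m+1)/2}N^{-(m+1)}+e^{-\gamma n}\right].\tag{6}$$

**Step 4. Lower bound: a maximum at the midpoint.** Since $\bar\psi\in U$, some $B_j$ contains $\bar\psi\pm h$ for all $|h|\le\delta$. By (3) and $L(\bar\psi-h)\le\bar L$,

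$$L(\bar\psi+h)\,\bar L\ge L(\bar\psi+h)L(\bar\psi-h)\ge\bar L^2e^{-c_2n|h|^2}.$$

Integrating over $|h|\le1/N$, we obtain for $N\ge1/\delta$

$$p(z)\ge\bar L\,w_1N^{-(m+1)}\int_{|t|\le1}e^{-c_2|t|^2}dt.\tag{7}$$

For large $N$ we have $e^{-\gamma n}\le N^{-(m+1)}$. Thus (6) and (7) give

$$\ln p(z)=\ln\bar L-(m+1)\ln N+O(1),$$

with a nonrandom bound on the last term. Substitute (2.4) for $\ln\bar L$. The term $b(m)$ is constant, and $\ln p(\bar\theta)$ is bounded because $\bar\psi\in\bigcup B_j$. This proves (2.7). ∎

## APPENDIX II

**LEMMA.** *For a zero mean homogeneous Gaussian field with continuous spectral density $S$, the coefficients of $V_N$ converge to those of $V$ with probability one.*

*Proof.* The coefficients of $V$ are the covariances $\Gamma(q)=\langle e^{i\lambda\cdot q}S\rangle$ at the lags $q=q_j-q_k$. The corresponding coefficients of $V_N$ are

$$\Gamma_N(q)=\langle e^{i\lambda\cdot q}|z|^2\rangle_N=\frac1n\sum_{s\in\Omega_s}y(s)\,y(s\oplus q),$$

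where $\oplus$ is addition modulo $N$. All but $O(N)$ of the $n$ products have mean $\Gamma(q)$, and the others have mean at most $\Gamma(0)$ in modulus. So $E\,\Gamma_N(q)\to\Gamma(q)$.

As a function of the vector $\mathbf y$ of observations, $\Gamma_N(q)=\mathbf y^TM\mathbf y$, where $M$ is symmetric and has operator norm at most $1/n$. The covariance matrix $\Sigma$ of $\mathbf y$ has operator norm at most $\max S$. The variance formula for a Gaussian quadratic form gives

$$\operatorname{Var}\Gamma_N(q)=2\operatorname{tr}(M\Sigma M\Sigma)\le2(\max S)^2/N^2 .$$

This is summable in $N$. Chebyshev's inequality and the Borel–Cantelli lemma complete the proof. ∎

## APPENDIX III

We prove Theorems 2 and 3. Step and equation numbers refer to Appendix I.

*Proof of Theorem 2.* As $\varepsilon\downarrow0$, the continuous functions

$$G^\varepsilon(\psi)=\langle\ln(|A_\psi|+\varepsilon)\rangle-\tfrac12V(\psi)$$

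decrease to $G$. Thus $G$ is upper semicontinuous. It tends to $-\infty$ at infinity, so $F$ is nonempty and compact. Let $\psi^*$ now denote any point of $F$.

Only the identification of the limit in Step 2 changes. Inequality (5) still shows that the $\psi_N$ are bounded. If $\psi_N\to\psi$, then for every $\varepsilon>0$,

$$G(\psi^*)=\lim G_N(\psi^*)\le\liminf G_N(\psi_N)\le G^\varepsilon(\psi).$$

Letting $\varepsilon\downarrow0$ gives $\psi\in F$, as required. ∎

*Proof of Theorem 3(a).* Inequality (2) does not use (A3), and Step 2 applies to any open set $U$ containing $F$. Fix a compact neighborhood of $F$ in $\Psi$ on which $w$ is continuous and $w\ge w_1>0$. Given $\eta>0$, choose the balls inside this neighborhood so that (2) holds. The argument of Step 4 gives

$$L(\bar\psi+h)\ge\bar L\,e^{-n(J_\xi(h)+\eta|h|^2)}\qquad(|h|\le\delta),$$

where $\xi$ is the center of one of the balls. The eigenvalues of $J_\xi$ are at most $\Lambda=2\max S$, and one of them is zero. Integration yields

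$$\liminf N^{m+1}p(z)/\bar L\ge w_1\pi^{(m+1)/2}\eta^{-1/2}(\Lambda+\eta)^{-m/2}.$$

Let $\eta\downarrow0$. Since $\ln p(\bar\theta)$ stays bounded, $R_N\to+\infty$. ∎

*Proof of Theorem 3(b).* Write $J=J_{\psi^*}$. Step 2, applied to arbitrarily small $U$, shows that $\bar\psi\to\psi^*$. It also shows that, for fixed $\delta>0$, the region $|\psi-\bar\psi|>\delta$ contributes an exponentially small amount to $p(z)/\bar L$.

Given $\eta>0$, take $\delta$ so small that (2) holds on the ball of radius $2\delta$ about $\psi^*$. Put $g(h)=G_N(\bar\psi)-G_N(\bar\psi+h)$. For large $N$ and $|h|\le\delta$,

$$g(h)-2g(h/2)=D_N(\bar\psi+h/2,\,h/2),\qquad0\le g(h)\le D_N(\bar\psi,h)=O(|h|^2).$$

Iterate the first relation. The second shows that $2^kg(2^{-k}h)\to0$, so

$$g(h)=\sum_{k\ge1}2^{k-1}D_N(\bar\psi+2^{-k}h,\,2^{-k}h).$$

By (2), $|g(h)-\frac12J(h)|\le\frac12\eta|h|^2$. Integrate $e^{-ng(h)}w(\bar\psi+h)$ over $|h|\le\delta$, let $N\to\infty$, and then let $\eta$ and $\delta$ tend to zero. This gives

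$$\frac{N^{m+1}p(z)}{\bar L}\to(2\pi)^{(m+1)/2}\frac{w(\psi^*)}{\sqrt{\det J}}=(2\pi)^{(m+1)/2}\frac{p(\theta^*)}{\sqrt{\det I}},$$

because the Jacobian of the change of coordinates cancels in the ratio. Since $p(\bar\theta)\to p(\theta^*)$, comparison with (2.4) and (2.7) proves the assertion. ∎
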